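# The Price of Protecting Donors in Participatory Budgeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In participatory budgeting (PB) with donations, a voter who pledges money to a project may end up with an outcome she likes less. Chen, Lackner, and Maly showed that, under a mild condition, no exhaustive rule can prevent this. We ask how much welfare it costs to prevent it in expectation, if rules may randomize and leave money unspent. Suppose that $n$ voters rate the projects on a fixed finite scale $S$ of positive integers. We show that the best worst-case welfare ratio is $\Theta(\kappa(S)^n)$, where $\kappa(S)=\int_0^\infty\max_{s\in S}se^{-st}\,dt$. For the scale $\{1,2\}$, this is $\Theta((5/4)^n)$. Allowing ratings of zero leaves the base unchanged, provided that nobody donates to a project she rates zero. Under the same proviso, the best ratio for approval ballots with additive utilities is only $\Theta(\log n)$. Our lower bounds use only the axiom that protects donors, whereas our rules satisfy all four donation axioms of Chen et al. in expectation.

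## 1 Introduction

In participatory budgeting (PB), residents vote on which projects should be paid for from a public budget. Chen, Lackner, and Maly [2021] proposed to let voters also pledge money of their own, so that the public pays only the remainder of a project's cost. They formulated four desiderata for such a process.

- **D1** *Donation-no-harm.* Every voter does at least as well as she would if nobody donated.
- **D2** *Donation-project-monotonicity.* A project does not suffer from receiving more money.
- **D3** *Donation-welfare-monotonicity.* Social welfare does not fall when a donation grows.
- **D4** *Donation-voter-monotonicity.* No voter gains by withdrawing her donation to a project.

Their Pareto variants of standard rules satisfy D1–D3. However, they proved that no exhaustive and weakly continuous rule satisfies D4. Since utilities in this model do not account for the money spent, a violation of D4 means that a voter has paid for a bundle she likes less.

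The rule that never funds anything satisfies all four desiderata. So the impossibility leaves a quantitative question: *how much welfare must be given up to make donating safe?* We study this question for rules that may use lotteries and may leave money unspent, and we read the desiderata in expectation.

The answer depends on the scale $S$ from which the positive satisfaction values are taken. Let $K=\max S/\min S$ and

$$\kappa=\kappa(S)=\int_0^\infty \max_{s\in S}\,s e^{-st}\,dt .$$

If all satisfaction values are positive, then the best ratio between optimal and expected welfare lies between $\kappa^n/K^2$ and $\kappa^n$. For example, take any rule satisfying D4 on the scale $\{1,2\}$. There is an election in which exactly one project is affordable, every voter likes it, and the rule funds it with probability at most $4\cdot(4/5)^n$. Conversely, some rule satisfies D1–D4 on this scale and gives every voter a $(4/5)^n$ fraction of her best attainable utility.

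The lower bound uses exponentially many projects, so we also determine the ratio in terms of the number $m$ of projects. We then allow satisfaction zero, assuming that voters donate only to projects they rate positively. This changes the ratio by at most a polynomial factor. Approval ballots, which have a single positive value, are the only case in which the ratio is not exponential in $n$. Table 1 collects the results.

| Satisfaction values | Utility | Lower bound (D4) | Upper bound (D1–D4) | Theorems |
|---|---|---|---|---|
| $S$ | additive or max | $\kappa^n/K^2$ | $\kappa^n$ | 4.1, 4.3 |
| $S$, with $m\le n$ projects | additive or max | $(m/2)^{1-1/K}$ | $O(m^{1-1/K})$ | 4.5 |
| $S\cup\{0\}$ | additive or max | $\kappa^n/K^2$ | $O(\kappa^n\, n\log n)$ | 4.3, 5.3 |
| $\{0,1\}$ | additive | $\Omega(\log n)$ | $O(\log n)$ | 5.3, 5.4 |

*Table 1: Welfare ratios of randomized rules, for a fixed scale with $|S|\ge2$ and without diversity constraints. Voters donate only to projects they rate positively.*

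**Related work.** The closest result is the impossibility theorem of Chen et al. [2021], which concerns deterministic exhaustive rules. Corollary 4.4 extends it to lotteries and removes weak continuity. Donations were later studied with approval ballots by Wang et al. [2023] and with cumulative ballots by Lazos et al. [2025]. Brandl et al. [2022] and Aziz et al. [2022] consider models in which the voters supply the whole budget; see also the survey of Rey et al. [2023]. We are not aware of earlier bounds on the welfare attainable by randomized rules under D4.

Our question belongs to approximate mechanism design without money [Procaccia and Tennenholtz, 2013]. In that area, Dughmi and Ghosh [2010] study agents who can hide options, and Cole et al. [2013] obtain incentive guarantees by discarding resources. Both papers concern private goods, where one agent's share can be reduced without affecting the others. This is not possible with a public project.

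We draw on three earlier ideas. The constant $\kappa(S)$ is the normalizing constant of Shtarkov's [1987] maximum-likelihood code for the exponential distributions with rates in $S$. Lemma 3.1 rewrites an average of maximizers as an integral of maximum values, as is done for the Steiner point in nested convex body chasing [Bubeck et al., 2020]. Finally, our cost levels resemble the slots of Kawase and Iwasaki [2018], who give a size-monotone knapsack choice function whose ratio is logarithmic in the number of items. Our bounds in Section 5 do not depend on the number of projects.

## 2 Preliminaries

We write $[z]=\{1,\dots,z\}$. A *PB instance* $I$ has projects $C=[m]$, voters $[n]$, and a positive integer budget $B$. Project $j$ has a positive integer cost $c_j$. Voter $i$ has satisfaction $\mathrm{sat}_i(j)\in\mathbb N_0$ for project $j$ and donates $b_i[j]\in\mathbb N_0$ to it. The instance $I^0$ arises from $I$ by setting all donations to zero.

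The *reduced cost* of $j$ is $c_j^*=\max(0,\,c_j-\sum_i b_i[j])$, and $j$ is *affordable* if $c^*_j\le B$. A bundle $A\subseteq C$ is *feasible* if $\sum_{j\in A}c_j^*\le B$, and *exhaustive* if it is inclusion-maximal among feasible bundles. We impose no diversity constraints.

Following Chen et al., we use the utility functions

$$\mu_i^+(A)=\sum_{j\in A}\mathrm{sat}_i(j)\qquad\text{and}\qquad\mu_i^{\max}(A)=\max_{j\in A}\mathrm{sat}_i(j),$$

both zero on the empty bundle. For the chosen $\mu$, the *welfare* of $A$ is $\mathrm{sw}(A)=\sum_i\mu_i(A)$. We write $\mathrm{opt}(I)$ for the maximum welfare of a feasible bundle.

A *rule* $R$ maps each instance to a lottery over its feasible bundles. It may use all information in the instance, including who donated what. It has *ratio* $\rho$ on a class of instances if $\rho\cdot\mathbb E\,\mathrm{sw}(R(I))\ge\mathrm{opt}(I)$ throughout the class.

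**Definition 1.** Let $I,I'$ range over the pairs in a class such that $I'$ arises from $I$ by raising one donation $b_x[j]$. A rule satisfies

- D1 if $\mathbb E\,\mu_i(R(I'))\ge\mathbb E\,\mu_i(R(I^0))$ for all voters $i$;
- D2 if $\Pr[j\in R(I')]\ge\Pr[j\in R(I)]$;
- D3 if $\mathbb E\,\mathrm{sw}(R(I'))\ge\mathbb E\,\mathrm{sw}(R(I))$;
- D4 if $\mathbb E\,\mu_x(R(I'))\ge\mathbb E\,\mu_x(R(I))$ whenever $b_x[j]=0$ in $I$.

For deterministic rules, these are the axioms of Chen et al. with the sum as scoring function.

**Definition 2.** A *scale* is a finite nonempty set $S$ of positive integers. In an *$S$-instance*, all satisfaction values lie in $S\cup\{0\}$, and $\mathrm{sat}_i(j)=0$ implies $b_i[j]=0$. An $S$-instance is *positive* if all satisfaction values lie in $S$.

Chen et al. call donations *satisfaction consistent* if, in addition, each voter gives strictly more to projects that she rates higher. Our rules do not need this assumption. Constants in asymptotic notation may depend on $S$.

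Let $\eta(t)=\max_{s\in S}se^{-st}$, so that $\kappa=\int_0^\infty\eta$. Each $se^{-st}$ is a probability density. Hence $\kappa=1$ if $|S|=1$, and $\kappa>1$ otherwise. The densities for $s$ and $s+1$ cross at $t=\ln(1+1/s)$, and piecewise integration gives

$$\kappa([z])=1+\sum_{s=1}^{z-1}\frac{s^s}{(s+1)^{s+1}}.$$

In particular, $\kappa([2])=5/4$. For any scale, $\eta(t)$ is attained by $\max S$ when $t\le1/\max S$ and by $\min S$ when $t\ge1/\min S$. In between, $\eta(t)\le1/(et)$. Integrating yields

$$\kappa(S)\le 1+(\ln K)/e.\tag{1}$$

## 3 A Randomized Aggregation Method

We describe the method for abstract *items*, which will later be projects or bundles. Let $J$ be a finite nonempty ordered set of items, where item $j$ has a value vector $v_j\in(0,\infty)^d$. For $\lambda\in[0,\infty)^d$, define

$$g_j(\lambda)=\prod_{i=1}^d v_j[i]\,e^{-v_j[i]\lambda_i},\qquad g(\lambda)=\max_{j\in J}g_j(\lambda),\qquad Z=\int g(\lambda)\,d\lambda .$$

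Each $g_j$ integrates to one. If $v_j[i]$ lies in a scale $S_i$ for all $i$ and $j$, then bounding each factor separately gives

$$1\le Z\le\prod_{i=1}^d\kappa(S_i).\tag{2}$$

Given a nonempty family $\mathcal F$ of subsets of $J$, the method **Thinning**$(\mathcal F)$ proceeds as follows.

1. Draw $\lambda$ with density $g/Z$.
2. Let $A_{\mathcal F}(\lambda)$ be the set $A\in\mathcal F$ maximizing $\sum_{j\in A}g_j(\lambda)$. Break ties towards the lexicographically largest indicator vector.
3. Keep each $j\in A_{\mathcal F}(\lambda)$ independently with probability $g_j(\lambda)/g(\lambda)$.

The output is a subset of a member of $\mathcal F$. It contains $j$ with probability $x_j(\mathcal F)/Z$, where

$$x_j(\mathcal F)=\int \mathbf 1[j\in A_{\mathcal F}(\lambda)]\;g_j(\lambda)\,d\lambda .$$

Note that $g$ and $Z$ do not depend on $\mathcal F$.

**Example 1.** Let $B=1$ and consider two voters and two projects.

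| | cost | $\mathrm{sat}_1$ | $\mathrm{sat}_2$ | $b_1$ | $b_2$ |
|---|---|---|---|---|---|
| $p_1$ | 4 | 2 | 1 | 2 | 1 |
| $p_2$ | 4 | 1 | 2 | 1 | 2 |

Take the projects as items, with value vectors $(2,1)$ and $(1,2)$, and let $\mathcal F$ consist of the feasible bundles. Then $Z=4/3$. Thinning funds each project with probability $1/2$, so voter 1 expects utility $3/2$. If she withdraws her donation to $p_2$, then only her favorite $p_1$ is affordable. Thinning now funds it with probability $3/4$, and she again expects $3/2$.

In general, removing sets from $\mathcal F$ never helps in any coordinate.

**Lemma 3.1.** *For $i\in[d]$, let $u_i(\mathcal F)=\sum_j v_j[i]\,x_j(\mathcal F)$.*

*(a) If $\mathcal F\subseteq\mathcal F'$, then $u_i(\mathcal F)\le u_i(\mathcal F')$.*

*(b) For each $A\in\mathcal F$, we have $u_i(\mathcal F)\ge\sum_{j\in A}v_j[i]$.*

*Proof.* Let $G_{\mathcal F}(\lambda)=\max_{A\in\mathcal F}\sum_{j\in A}g_j(\lambda)$, and fix all coordinates except $\lambda_i$. As a maximum of finitely many smooth functions, $G_{\mathcal F}$ is locally Lipschitz in $\lambda_i$. It tends to zero as $\lambda_i\to\infty$.

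Consider a point $\lambda_i>0$ where $G_{\mathcal F}$ is differentiable. Its difference from a function attaining the maximum at this point is nonnegative and vanishes there, so the two derivatives agree. Thus, for almost all $\lambda_i$,

$$-\frac{\partial G_{\mathcal F}}{\partial\lambda_i}(\lambda)=\sum_{j\in A_{\mathcal F}(\lambda)}v_j[i]\,g_j(\lambda).$$

Integrating over $\lambda_i$, and then over the other coordinates $\lambda_{-i}$, gives

$$u_i(\mathcal F)=\int G_{\mathcal F}(\lambda)\big|_{\lambda_i=0}\;d\lambda_{-i}.$$

The integrand is nondecreasing in $\mathcal F$, which proves (a). For (b), apply (a) to $\{A\}\subseteq\mathcal F$ and note that $x_j(\{A\})=1$ for all $j\in A$. ∎

## 4 Positive Satisfaction Values

### 4.1 Dependence on the number of voters

We begin with the upper bound.

**Theorem 4.1.** *For each scale $S$ and each $\mu\in\{\mu^+,\mu^{\max}\}$, there is a rule that satisfies D1–D4 and has ratio $\kappa^n$ on positive $S$-instances with $n$ voters. Under this rule, raising a donation never lowers any voter's expected utility, and each voter expects at least $\kappa^{-n}$ times the utility of her favorite feasible bundle.*

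*Proof.* For $\mu^+$, the items are the projects, $v_j[i]=\mathrm{sat}_i(j)$, and $\mathcal F$ is the family of feasible bundles. For $\mu^{\max}$, the items are the nonempty bundles $A$, with $v_A[i]=\mu_i^{\max}(A)\in S$. In this case, $\mathcal F$ consists of $\emptyset$ and all singletons $\{A\}$ with $A$ feasible.

In both cases we run Thinning$(\mathcal F)$. The outcome is feasible, and voter $i$ expects utility $u_i(\mathcal F)/Z$. The number $Z$ is independent of the donations and at most $\kappa^n$ by (2). Raising a donation can only enlarge $\mathcal F$. Hence Lemma 3.1 gives the second sentence of the theorem, which implies D1, D3, D4, and the ratio.

For D2, raise a donation to $j$ and fix $\lambda$. All newly feasible bundles contain $j$, and Step 2 either keeps its choice or switches to one of them. If $j$ was in the chosen bundle before, it therefore still is. Its probability of surviving Step 3 is unchanged for $\mu^+$. For $\mu^{\max}$, this probability is $G_{\mathcal F}(\lambda)/g(\lambda)$, which does not decrease. ∎

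The proof remains valid under upper bounds on the number of funded projects of each type, since subsets of feasible bundles are then still feasible.

For the lower bound, we let the voters withdraw their donations one after another, as voter 1 did in Example 1. For a sequence $a=(a_1\le\dots\le a_h)$ of positive numbers, define

$$\sigma_k=a_1+\dots+a_k,\qquad\Lambda(a)=\prod_{k=1}^h\frac{k\,a_k}{\sigma_k}.$$

**Lemma 4.2.** *Let $a_1\le\dots\le a_h$ be values in $S$, where $h\le n$. Let $R$ satisfy D4 for $\mu^+$ or $\mu^{\max}$ on the positive $S$-instances with $n$ voters and as many projects as $a$ has distinct rearrangements. Then in one of these instances exactly one project is affordable, and $R$ funds it with probability at most $1/\Lambda(a)$. If $a$ takes at most two values, this holds even when only satisfaction-consistent donations are allowed.*

*Proof.*

*The projects and the voters.* There is one project for each distinct rearrangement $p=(p_1,\dots,p_h)$ of $a$. Voter $i\le h$ has satisfaction $p_i$ for $p$. The remaining voters rate every project with $\min S$ and never donate.

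*The costs, the donations, and the budget.* Each project costs $\sigma_h+1$, and $B=1$. Initially, voter $i\le h$ donates $p_i$ to $p$. A project thus has reduced cost one, and it becomes unaffordable as soon as one of its donations is withdrawn. At most one project can be funded, so $\mu^+$ and $\mu^{\max}$ coincide. Let $q(I)$ be the probability that $R(I)$ is nonempty.

*The withdrawals.* Say that an instance is at *stage $k$* if there is a set $U\subseteq[h]$ of $k$ voters with the following two properties.

- The voters in $U$ still make their initial donations.
- The affordable projects are exactly those that give certain fixed values to the voters in $[h]\setminus U$ and give $a_1,\dots,a_k$, in any order, to the voters in $U$.

The initial instance is at stage $h$. Let $I$ be at stage $k\ge1$. For $i\in U$, obtain $I_i$ by letting $i$ withdraw, one at a time, her donations to all projects $p$ with $p_i<a_k$. Then $I_i$ is at stage $k-1$, and each of its affordable projects has $p_i=a_k$. Repeated use of D4 gives

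$$\mathbb E\,\mu_i(R(I))\ge a_k\,q(I_i).$$

Each affordable project of $I$ gives the voters in $U$ total satisfaction $\sigma_k$. Summing over $U$, we obtain

$$\sigma_k\,q(I)\ge a_k\sum_{i\in U}q(I_i).$$

Hence $q(I_i)\le q(I)\,\sigma_k/(ka_k)$ for some $i\in U$. Repeating this step leads to an instance at stage $0$ with $q\le1/\Lambda(a)$. This instance has exactly one affordable project.

If $a$ takes at most two values, then voters withdraw only from projects with the lower value, which preserves satisfaction consistency. ∎

It remains to choose the sequence.

**Theorem 4.3.** *For each scale $S$ and each $\mu\in\{\mu^+,\mu^{\max}\}$, every rule satisfying D4 on positive $S$-instances with $n$ voters has ratio at least $\kappa^n/K^2$.*

*Proof.* By Lemma 4.2, it suffices to find $a_1\le\dots\le a_n$ in $S$ with $\Lambda(a)\ge\kappa^n/K^2$.

*A continuous version of the sequence.* Let $s(t)\in S$ attain the maximum in $\eta(t)$. The function $\ln\eta$ is convex and piecewise linear with slope $-s(t)$. Hence $s$ is nonincreasing, and $\eta'=-s\eta$ except at finitely many points. The substitution

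$$y=\frac1\kappa\int_t^\infty\eta(\tau)\,d\tau$$

is a decreasing bijection from $[0,\infty)$ to $(0,1]$. Put $\alpha(y)=s(t)$ and $\beta(y)=\frac1y\int_0^y\alpha$, with $\alpha(0)=\beta(0)=\min S$. Both functions are nondecreasing and take values in $[\min S,\max S]$. We have

$$y\,\beta(y)=\frac1\kappa\int_t^\infty s(\tau)\eta(\tau)\,d\tau=\frac{\eta(t)}\kappa,\qquad\text{so}\qquad\frac{\alpha(y)}{\beta(y)}=\kappa\,y\,e^{t\,s(t)}.$$

Since $\int_0^1\ln y\,dy=-1$ and $\int_0^\infty-t\,\eta'(t)\,dt=\kappa$, it follows that

$$\int_0^1\ln\frac{\alpha(y)}{\beta(y)}\,dy=\ln\kappa-1+\frac1\kappa\int_0^\infty t\,s(t)\,\eta(t)\,dt=\ln\kappa.\tag{3}$$

*The discretization.* Let $a_k=\alpha((k-1)/n)$. As $\alpha$ is nondecreasing, $\sigma_k/k\le\beta(k/n)$. The functions $\ln\alpha$ and $\ln\beta$ are monotone and each varies by at most $\ln K$. Comparing sums with integrals gives

$$\sum_{k=1}^n\ln a_k\ge n\int_0^1\ln\alpha-\ln K,\qquad\sum_{k=1}^n\ln\frac{\sigma_k}k\le n\int_0^1\ln\beta+\ln K.$$

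Subtracting and using (3), we get $\ln\Lambda(a)\ge n\ln\kappa-2\ln K$. ∎

Other sequences show that we cannot dispense with unspent money, with randomization, or with the fixed scale.

**Corollary 4.4.** *Let $n\ge2$ and $\mu\in\{\mu^+,\mu^{\max}\}$.*

*(a) Let $|S|\ge2$, and let $R$ satisfy D4 on positive $S$-instances with $n$ voters. Then $R$ does not always return an exhaustive bundle. If $R$ is deterministic, it has no finite ratio. Both claims hold even for satisfaction-consistent donations.*

*(b) If arbitrary positive integers are allowed as satisfaction values, every rule satisfying D4 has ratio at least $n!$.*

*Proof.* For (a), take $a=(\min S,\max S)$. Then $\Lambda(a)>1$, so in some instance the only affordable project is funded with probability less than one. For a deterministic rule, this probability is zero. For (b), take $a_k=M^k$ for $k\in[n]$. Then $\Lambda(a)\to n!$ as $M\to\infty$. ∎

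### 4.2 Dependence on the number of projects

When there are at least as many voters as projects, the ratio is polynomial in $m$, with an exponent that depends only on $K$.

**Theorem 4.5.** *Let $|S|\ge2$, $\theta=1-1/K$, and $\mu\in\{\mu^+,\mu^{\max}\}$. On positive $S$-instances with $m$ projects and $n\ge m$ voters, some rule satisfies D1–D4 with ratio $O(m^\theta)$, and every rule satisfying D4 has ratio at least $(m/2)^\theta$.*

*Proof.*

*The rule.* First let $\mu=\mu^+$. The rule has one branch for each $k\in\{1,2,4,\dots\}$ with $k\le m$. Let

$$Y=\sum_k(m/k)^\theta=O(m^\theta),\qquad Q_k=\{j:c_j^*\le B/k\}.$$

With probability $\max(1,|Q_k|/k)^\theta/Y$, take branch $k$ and fund a uniformly random subset of $Q_k$ of size $\min(k,|Q_k|)$. This subset is feasible. With the remaining probability, fund nothing. Branch $k$ then contributes $\min(1,k/|Q_k|)^{1/K}/Y$ to the funding probability of each project in $Q_k$.

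*The axioms.* Raising a donation to $j$ only inserts $j$ into some of the sets $Q_k$, which gives D2. Suppose that $j$ enters a set $Q_k$ of size $z$. If $z<k$, then the contributions to the other projects are unchanged. If $z\ge k$, then the contribution per project is divided by $(1+1/z)^{1/K}$. At the same time, each voter's total satisfaction for $Q_k$ is multiplied by at least $1+1/(Kz)\ge(1+1/z)^{1/K}$. Thus no voter loses, and D1, D3, and D4 follow.

*The ratio.* Suppose that an optimal bundle has $M\ge1$ projects. Let $k$ be the largest power of two with $2k-1\le M$, so that $k>M/4$. All but the $k-1$ most expensive projects of this bundle lie in $Q_k$, whence $|Q_k|\ge k$. The expected welfare is therefore at least $kn\min S/Y\ge\mathrm{opt}(I)/(4KY)$.

For $\mu^{\max}$, keep only the branch $k=1$. The axioms hold as before, and the ratio is at most $KY$.

*The lower bound.* Apply Lemma 4.2 to the sequence $a=(\min S,\max S,\dots,\max S)$ of length $m$. It has $m$ rearrangements, and

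$$\Lambda(a)=\prod_{k=2}^m\frac k{k-\theta}\ge\exp\Big(\theta\sum_{k=2}^m\frac1k\Big)\ge(m/2)^\theta.\qquad∎$$

## 5 Allowing Zero Satisfaction

### 5.1 The upper bound

Thinning requires positive values, so we will replace zeros by $\min S$. This is harmless for a donor as long as her donation does not make other projects more likely. Under a budget constraint, however, a donation may free money for a project that she rates zero. We therefore first treat cardinality constraints, where this effect is absent, and then reduce budgets to them.

Let $w(j)=\sum_i\mathrm{sat}_i(j)$ and $W=n\max S$. We discard all projects with $w(j)=0$, so that $1\le w(j)\le W$.

**Definition 3.** A *selector with factor $Z\ge1$* assigns to each set $P\subseteq C$ and each integer $k\ge1$ a lottery over subsets of $P$ of size at most $k$. Both the selector and $Z$ may depend on the satisfaction values, but not on costs or donations. Writing $x_p(P,k)/Z$ for the probability of project $p$, we require the following.

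- (S1) If $|P|\le k$, then $x_p(P,k)=1$ for all $p\in P$.
- (S2) Inserting a project $j$ into $P$ does not decrease $\sum_pf(p)\,x_p(P,k)$, for $f=w$ and for every $f=\mathrm{sat}_i$ with $\mathrm{sat}_i(j)>0$.
- (S3) For all $A\subseteq P$ with $|A|\le k$, we have $\sum_pw(p)\,x_p(P,k)\ge\sum_{p\in A}w(p)$.

**Lemma 5.1.** *Every $S$-instance has a selector with factor $Z\le\kappa^n(1+(\ln W)/e)$. If $|S|=1$, it has a selector with factor $1$.*

*Proof.* If $|S|=1$, select the $\min(k,|P|)$ projects with the largest $w$, breaking ties by index. Properties (S1) and (S3) are clear. An inserted project either changes nothing, or is selected and displaces at most one project, whose $w$-value is no larger. This gives (S2).

In general, use Thinning with $d=n+1$. For $i\le n$, let $v_p[i]=\max(\mathrm{sat}_i(p),\min S)$, and let $v_p[n+1]=w(p)$. Let $\mathcal F$ consist of the subsets of $P$ of size at most $k$. The bound on $Z$ follows from (2), with (1) applied to the scale $[W]$.

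Step 2 of Thinning picks the $\min(k,|P|)$ projects with the largest $g_p(\lambda)$, breaking ties by index. This gives (S1). It also shows that inserting $j$ does not increase $x_p$ for any $p\ne j$. Lemma 3.1 for coordinate $n+1$ gives (S3), as well as (S2) for $f=w$. Finally, suppose that $\mathrm{sat}_i(j)>0$ and write

$$\sum_p\mathrm{sat}_i(p)\,x_p=\sum_pv_p[i]\,x_p-(\min S)\sum_{p:\ \mathrm{sat}_i(p)=0}x_p .$$

When $j$ is inserted, the first sum on the right does not decrease, by Lemma 3.1. The second does not increase, since it does not involve $j$. ∎

**Lemma 5.2.** *Let $\mu=\mu^+$. A selector with factor $Z$ yields a rule that satisfies D2–D4 and has ratio $8\Delta Z$ on the $S$-instances with the given satisfaction values, where $\Delta=\lceil\log_2(4ZW)\rceil$.*

*Proof.*

*The rule.* For $\ell\ge0$, let $P_\ell=\{j:c^*_j\le B/2^\ell\}$ if $2^\ell\le m$, and let $P_\ell=\emptyset$ otherwise. These sets are nested. Put $\varphi_\ell=\min(1,|P_\ell|/2^\ell)$, and put $\varphi_\ell=1$ for $\ell<0$. The sequence $\varphi$ is nonincreasing and eventually zero. For $\ell\ge0$, define

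$$\omega_\ell=\varphi_{\ell-\Delta}-\varphi_{\ell+\Delta}\ge0 .$$

By telescoping, $\sum_{\ell\ge0}\omega_\ell\le2\Delta$. With probability $\omega_\ell/(2\Delta)$, run the selector on $(P_\ell,2^\ell)$. With the remaining probability, fund nothing. The outcome is always feasible.

For $f\colon C\to[0,W]$, let $F_\ell=\sum_pf(p)\,x_p(P_\ell,2^\ell)$. The expected total $f$-value of the outcome is $\frac1{2\Delta Z}\sum_\ell\omega_\ell F_\ell$. Since the selector returns at most $2^\ell\varphi_\ell$ projects,

$$F_\ell\le ZW\,2^\ell\varphi_\ell.\tag{4}$$

*The axioms.* Suppose that voter $i$ raises her donation to $j$. Let $f$ be the indicator function of $j$, or $w$, or $\mathrm{sat}_i$, corresponding to D2, D3, and D4. In each case, $f(j)\ge1$.

The donation inserts $j$ into finitely many sets $P_\ell$. We perform these insertions in order of increasing $\ell$, which keeps the sets nested. We show that no insertion decreases $\sum_\ell\omega_\ell F_\ell$.

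If $|P_\ell|\ge2^\ell$ before the insertion, then $\varphi$ is unchanged and $F_\ell$ does not decrease. The latter is (S2), or is trivial when $f$ is the indicator function.

Otherwise, $F_\ell$ grows by $f(j)$ by (S1), and $\varphi_\ell$ grows by $2^{-\ell}$. The only weight that can fall is $\omega_{\ell-\Delta}$, which falls by $2^{-\ell}$ if $\ell\ge\Delta$. By (4), the resulting loss is at most

$$2^{-\ell}\cdot ZW\,2^{\ell-\Delta}\varphi_{\ell-\Delta}\le\tfrac14\varphi_{\ell-\Delta}.$$

On the other hand, $\Delta\ge2$ and

$$\varphi_{\ell+\Delta}\le|P_\ell|/2^{\ell+\Delta}=2^{-\Delta}\varphi_\ell\le\tfrac14\varphi_{\ell-\Delta}.$$

So the gain $\omega_\ell f(j)$ is at least $\frac34\varphi_{\ell-\Delta}$, which covers the loss.

*The ratio.* Let $f=w$ and assume $\mathrm{opt}(I)>0$. Let $h\ge0$ be the largest index with $\varphi_h=1$. Sort an optimal bundle by nonincreasing reduced cost. Let the block $A_\ell$ contain its projects in positions $2^\ell,\dots,2^{\ell+1}-1$. Then $A_\ell\subseteq P_\ell$, and (S3) gives $F_\ell\ge\mathrm{sw}(A_\ell)$. Since $|P_{h+1}|<2^{h+1}$, all blocks after $A_{h+1}$ are empty.

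Let $H=\{\ell\ge0:h-\Delta+2\le\ell\le h+1\}$, and note that $h\in H$. The blocks preceding $H$ contain fewer than $2^{h-\Delta+2}$ projects in total. Their welfare is thus at most $2^{h-\Delta+2}W\le2^h\le F_h$, where the last step uses (S3) and $|P_h|\ge2^h$.

For $\ell\in H$, we have $\varphi_{\ell-\Delta}=1$ and $\varphi_{\ell+\Delta}\le\varphi_{h+2}\le1/2$, so $\omega_\ell\ge1/2$. Therefore

$$\mathrm{opt}(I)\le2\sum_{\ell\in H}F_\ell\le4\sum_\ell\omega_\ell F_\ell=8\Delta Z\cdot\mathbb E\,\mathrm{sw}(R(I)).\qquad∎$$

**Theorem 5.3.** *Fix a scale $S$. On $S$-instances with $n\ge2$ voters, D1–D4 can be satisfied with ratio $O(\kappa^n\,n\log n)$ for $\mu^+$ and with ratio $O(\kappa^n\log n)$ for $\mu^{\max}$. If $|S|=1$, the ratios improve to $O(\log n)$ and $2$, respectively.*

*Proof.* We first construct a rule $R$ satisfying D2–D4. For $\mu^+$, combine Lemmas 5.1 and 5.2. In general, $Z=O(\kappa^n\log n)$ and $\Delta=O(n)$. For $|S|=1$, we have $Z=1$ and $\Delta=O(\log n)$.

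For $\mu^{\max}$, regard each bundle $A$ of positive welfare as a project with satisfaction values $\mu_i^{\max}(A)\in S\cup\{0\}$. Run the selector of Lemma 5.1 with $k=1$ on the set of feasible such bundles. By (S3), the ratio is $Z$. When a donation to $j$ is raised, each newly feasible bundle contains $j$ and hence has positive utility for the donor. So (S2) gives D3 and D4. In both constructions of Lemma 5.1, with $\lambda$ fixed in the second, the chosen bundle either stays or is replaced by a new bundle that is kept with at least the same probability. This gives D2.

To add D1, toss a fair coin. On heads, return $R(I^0)$. On tails, return $R(I)$ if $I\ne I^0$, and return the empty bundle otherwise. Each of these two branches satisfies D1–D4, and the ratio at most doubles. ∎

### 5.2 Dichotomous preferences

For $|S|=1$, Theorem 4.3 is trivial. We show that the logarithm in Theorem 5.3 is nevertheless necessary. A rule might deter withdrawals by treating the withdrawing voter badly, so the construction hides which voter has withdrawn.

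**Theorem 5.4.** *Let $\mu=\mu^+$. Every rule satisfying D4 on $\{1\}$-instances with $n$ voters has ratio $\Omega(\log n)$.*

*Proof.* Let the rule have ratio $\rho$, and let $L\ge1$ satisfy $L^24^{L+1}\le n$. We show that $\rho\ge L/6$.

*The projects and the voters.* Let $B=2^L$. For each $t\in[L]$, there are $2^{L-t}$ projects on *level* $t$. For each $k\in[L]$, there are $L^24^k$ voters of *class* $k$, who approve exactly the projects on levels $t\ge k$. Any remaining voters approve nothing. For each pair $1\le k\le\ell\le L$, fix an ordered *pool* $(k,\ell)$ of $L$ voters of class $k$, with all pools disjoint.

*The donations and the costs.* Let $r=(r_{k\ell})_{k\le\ell}$ have entries in $\{0,\dots,L\}$. In the instance $I(r)$, the first $r_{k\ell}$ voters of pool $(k,\ell)$ donate $B$ to every project on a level above $\ell$. There are no other donations. A project on level $t$ costs $2^t$ plus the donations it receives.

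The instance $I_\ell(r)$ arises from $I(r)$ by adding $B$ to the cost of every project on a level above $\ell$. These projects are then unaffordable.

*The analysis.* Let $z_k(I)$ be $2^{k-L}$ times the expected utility of a voter of class $k$. A feasible bundle with $y_t$ projects on level $t$ satisfies $\sum_t2^ty_t\le2^L$, and it gives such a voter utility $\sum_{t\ge k}y_t$. Hence, in all of our instances,

$$0\le z_k\le1\qquad\text{and}\qquad\sum_kz_k\le2.\tag{5}$$

In $I_\ell(r)$, funding all of level $\ell$ is feasible and has welfare at least $L^22^{L+\ell}$. The rule achieves expected welfare $\sum_{k\le\ell}L^22^{L+k}z_k(I_\ell(r))$. Thus

$$\sum_{k\le\ell}2^{k-\ell}z_k(I_\ell(r))\ge1/\rho.\tag{6}$$

Now draw the entries of $r$ independently and uniformly from $\{0,\dots,L-1\}$, and put $\bar z_k=\mathbb E_r\,z_k(I(r))$. Let $r^{k\ell}$ be $r$ with entry $(k,\ell)$ increased by one. If the additional donor in $I(r^{k\ell})$ withdraws all her donations, the result is exactly $I_\ell(r)$, whatever her class $k$ is. By D4,

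$$\mathbb E_r\,z_k(I_\ell(r))\le\mathbb E_r\,z_k(I(r^{k\ell}))\le\bar z_k+1/L.$$

The second inequality holds because $z_k\in[0,1]$ and the distributions of $r$ and $r^{k\ell}$ have total variation distance $1/L$. Taking expectations in (6), summing over $\ell$, and using (5), we obtain

$$\frac L\rho\le\sum_{k=1}^L\Big(\bar z_k+\frac1L\Big)\sum_{\ell\ge k}2^{k-\ell}\le2\,(2+1)=6.\qquad∎$$

## 6 Outlook

The cost of protecting donors is governed by the ballot format. With approval ballots, all four desiderata can be met in expectation at a logarithmic loss of welfare. A second positive satisfaction value makes the worst-case loss exponential in the number of voters. These are worst-case statements, and we have made no claims about running times.

Two questions remain. If zeros are allowed and $|S|\ge2$, our bounds for additive utilities differ by a factor of order $n\log n$. If the satisfaction values are unrestricted, the ratio is at least $n!$, and we do not know whether it can be bounded by any function of $n$ alone.
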